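# Pruning at Initialization – A Minimax Perspective

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bar and Giryes bounded the error of a linear model pruned at initialization by $c^2\|w^0\|_1^2/s$, where $s$ is the mask density and $c$ bounds the ratio of trained to initial weights. We improve this bound and determine how far it can be improved. For $n$ Gaussian inputs, we construct a data-free mask whose guarantee is strictly smaller for every initialization, even when the trained weights depend on the data. For wide models with spread-out initial weights, its error is $(1+o(1))\,c^2\|w^0\|_1^2/(s+\pi n/2)$. We prove a lower bound with the same constant for all masks, including biased masks computed from the entire data matrix. For general initializations, the mask is asymptotically optimal outside one critical range of $n$, and within a factor of two inside it.

## 1 Introduction

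A network that is pruned at initialization commits to a mask before its final weights are known. The lottery ticket hypothesis [2] suggests that good masks exist at this stage, and methods such as SNIP [3] and SynFlow [4] search for them. Experiments indicate that this search makes little use of the data [4], [5].

Bar and Giryes [1] studied the phenomenon for linear models through the sketching algorithm of Drineas, Kannan and Mahoney [6]. Let $X\in\mathbb R^{d\times n}$ have independent $\mathcal N(0,1/n)$ entries, and let the trained weights satisfy $|w_i^\star|\le c|w_i^0|$. Their main result [1, Theorem 4.4] states that the sketching mask $m$, which has at most $s$ nonzero entries, obeys
$$\mathbb E\,\|X^Tw^\star-X^T(w^\star\odot m)\|^2\le \frac{c^2}{s}\|w^0\|_1^2. \tag{1}$$
This leaves open whether a better mask exists, and whether a closer look at $X$ would help to find it. Sharper sampling schemes are known [7]–[10], but they are unbiased. For spread-out weights, no unbiased mask improves the leading term of (1) (Lemma 5.1).

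Our starting point is that the bias caused by deleting weights can be computed. Deleted weights of total magnitude $B$ produce a coherent squared error of only about $2B^2/(\pi n)$, however training aligns them with the data. Balancing this bias against the sampling variance gives a mask that keeps the large weights, samples the intermediate ones and deletes the small ones.

The harder part is to show that no other mask does better. A rule that sees $X$ could select features whose errors cancel. We exclude this with a distribution of trained weights whose signs are partly aligned with one training input. When $n\to\infty$, $\log d=o(n^{1/3})$ and $s+n=o(\|w^0\|_1^2/\|w^0\|^2)$, the two bounds meet at
$$(1+o(1))\,\frac{c^2\|w^0\|_1^2}{s+\pi n/2}. \tag{2}$$
This is smaller than (1) by the factor $1+\pi n/(2s)$, which is unbounded.

The contributions of this paper are (i) a data-free mask that strictly improves (1) for all parameters; (ii) a lower bound for all pruning rules, which gives the optimal constant in (2); (iii) a proof that both bias and randomization are needed to attain it; (iv) an extension, up to constants, to non-Gaussian data.

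## 2 Related Work

The closest work is [1], whose model we adopt. Other theoretical studies of pruning at initialization address different quantities. Kumar, Luo and Sellke [11] show that robust interpolation of noisy labels by a sparse network requires a strongly data-dependent mask. Pham, Ta and Tran-Thanh [12] study graphon limits of masks.

Unbiased sparsification is well understood. Capped magnitude-proportional probabilities minimize the total variance [7], [8]. Aronow and Lopatto [9] prove that these probabilities are minimax for unbiased estimation of a sum of bounded terms. Wang and Li [10] obtain the sharp covariance factor for sparsifying a probability vector under linear constraints. Without constraints, a case they credit to concurrent work, this factor replaces $1/s$ in (1) by $(d-s)/(s(d-1))$. Their lower bound allows bias, but it concerns worst-case instances and outputs that preserve total mass. Ours concerns arbitrary real masks, every initialization and typical data.

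Several ingredients below are classical. Shrinkage improves minimax sampling [13], and cut-off sampling [14] divides a population into fully observed, sampled and ignored parts. We draw the support by pivotal sampling [15]–[17]. Lemma 4.2 is a second-moment form of the Chevet–Gordon comparison [18]. Random hyperplane signs and the constant $2/\pi$ are familiar from Grothendieck's inequality [19]. The passage from sparse vectors to all vectors in Lemma 4.5 is a standard restricted eigenvalue device [20]. To our knowledge, the optimal thresholds and the matching lower bound against data-dependent masks are new.

## 3 Biased Sketching and Pruning at Initialization

**Notations.** The rows of $X\in\mathbb R^{d\times n}$ are $X_{(i)}$, and its columns $X^{(l)}$ are the inputs. We call $X$ *Gaussian* if its entries are independent $\mathcal N(0,1/n)$. The symbol $\|\cdot\|$ denotes the Euclidean norm, and $\odot$ the entrywise product. Throughout,
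$$1\le s<d,\qquad N=\frac{\pi n}{2},\qquad r=\min_i\|X_{(i)}\|.$$

**Problem statement.** The trained weights are known only to satisfy $|w_i|\le a_i$. We order the coordinates so that $a_1\ge\dots\ge a_d>0$, and write $\bar a=(a_{s+1},\dots,a_d)$. The setting of (1) is $a=c|w^0|$, but all results hold for every such $a$.

A *pruning rule* assigns to each $X$ a distribution of masks $m\in\mathbb R^d$ with $\|m\|_0\le s$. It is *data-free* if this distribution does not depend on $X$. Its risk is
$$R(m)=\mathbb E_X\max_{|w_i|\le a_i}\mathbb E_{m|X}\,\|X^Tw-X^T(w\odot m)\|^2, \tag{3}$$
and $R^*$ denotes the infimum of the risk over all rules.

The risk bounds the left side of (1) for every fixed $w^\star$. It also bounds it when $w^\star$ is computed from $X$, as trained weights are. The argument of [1] is pointwise in $X$, and so gives $R(m)\le\|a\|_1^2/s$ for the sketching mask. Weights that do not depend on $X$ form an easier problem, which is solved exactly in Lemma 5.3.

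**Combining sketching and deletion.** Algorithm 1 removes a total mass $B$ from the smallest coordinates and sketches the remainder.

> **Algorithm 1: Keep, sample or delete.**
>
> **Input:** the vector $a$, the density $s$ and the number of inputs $n$.
>
> 1. For $0\le t\le\|\bar a\|_1$, define
> $$b_i(t)=\min\Big\{a_i,\ \Big(t-\sum_{j>i}a_j\Big)_+\Big\},\qquad \tau(t)=\min_{0\le k<s}\frac{\sum_{i>k}a_i-t}{s-k}.$$
> 2. Let $B$ be the largest $t$ in this interval such that $a_i\le\tau(t)-t/N$ whenever $b_i(t)>0$.
> 3. Set $b=b(B)$, $\tau=\tau(B)$ and $q_i=\min\{1,(a_i-b_i)/\tau\}$.
> 4. Draw $\xi\in\{0,1\}^d$ by pivotal sampling with probabilities $q$.
>
> **Output:** the mask $\hat m_i=\xi_i\max\{1,\tau/a_i\}$.

The output is data-free. It is unchanged by rescaling $a$, so $c$ need not be known.

We use the following properties of pivotal sampling. For $q\in[0,1]^d$ with integer sum $s$, it returns $\xi$ with $\mathbb E\xi=q$ and $\sum_i\xi_i=s$, and $C=\operatorname{Cov}(\xi)$ satisfies
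$$C_{ij}\le0\quad(i\ne j),\qquad C\preceq\operatorname{diag}(q). \tag{4}$$
The first inequality is in [16]. The second follows from the theorem of [17] that the variance of a linear statistic under pivotal sampling is at most its variance under multinomial sampling with the same means.

**Lemma 3.1.** *Algorithm 1 is well defined, $\|b\|_1=B>0$ and $\sum_iq_i=s$. Put $\beta=B/N$ and $\lambda=\tau-\beta$. Then $0<\lambda<\tau$ and*
$$b_i=0\ \text{ if } i\le s\text{ or }a_i>\lambda,\qquad b_i=a_i\ \text{ if }a_i<\lambda.$$

Thus weights above $\tau$ are kept, weights between $\lambda$ and $\tau$ are sampled without bias, and weights below $\lambda$ are deleted.

## 4 Optimal Pruning Approximation Error

We first state the lemmas on which the main result rests. Proofs are deferred to the appendix. The error is governed by
$$\Psi=V+\|b\|^2+\frac{B^2}{N},\qquad\text{where}\quad V=\tau^2\sum_iq_i(1-q_i). \tag{5}$$
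This quantity depends only on $a$, $s$ and $n$.

**Lemma 4.1.** *We have*
$$\frac{\|\bar a\|_1^2}{s+N}+\|\bar a\|^2\ \le\ \Psi\ \le\ \frac{\|a\|_1^2}{s+N}+\|a\|^2.$$

In (5), $V$ is the sampling variance. The other two terms come from the deleted weights, whose effect is bounded next.

**Lemma 4.2.** *For Gaussian $X$ and any $b\in[0,\infty)^d$,*
$$\mathbb E\max_{\epsilon\in[-1,1]^d}\|X^T(b\odot\epsilon)\|^2\le\Big(\frac{\|b\|_1}{\sqrt N}+\|b\|\Big)^2.$$

The lower bounds use an inequality that every sparse mask satisfies.

**Lemma 4.3.** *Let $h_i=\min\{\beta,(\tau-a_i)_+\}$. If $\|m\|_0\le s$ and $u=a\odot(\mathbf 1-m)$, then*
$$\|u\|^2+2\langle h,u\rangle-N\beta^2\ge\Psi, \tag{6}$$
$$\|h\odot u\|_1\le\tfrac12\big(3\Psi+\|u\|^2\big). \tag{7}$$

Inequality (6) already gives a lower bound for every data matrix.

**Lemma 4.4.** *For every fixed $X\in\mathbb R^{d\times n}$ and every distribution of masks with $\|m\|_0\le s$,*
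$$\max_{|w_i|\le a_i}\mathbb E_m\|X^Tw-X^T(w\odot m)\|^2\ge\tfrac12r^2\Psi.$$

To remove the factor $1/2$, we show that Gaussian data leave almost no room for cancellation. The next lemma holds for all vectors at once, so it applies to masks chosen after seeing $X$.

**Lemma 4.5.** *Let $X$ be Gaussian, and suppose that $\delta=200\log(nd)/n^{1/3}\le1$. Put $L=\lceil n^{2/3}\log(nd)\rceil$ and $\sigma^l=\operatorname{sign}(X^{(l)})$. With probability at least $1-2/n$, we have $r^2\ge1-\delta$ and, for all $z\in\mathbb R^d$,*
$$Q(z):=\frac1L\sum_{l=1}^L\|X^T(z\odot\sigma^l)\|^2\ \ge\ (1-\delta)\|z\|^2+\frac1N\Big(\sum_iz_i\Big)^2-\frac{\delta}{N}\|z\|_1^2.$$

We can now state the main result. Let $D=\|\bar a\|_1^2/\|\bar a\|^2$ be the effective number of weights outside the largest $s$.

**Theorem 4.6.** *Let $X$ be Gaussian, and let $\hat m$ be the mask of Algorithm 1. The following hold for all $n$, $d$, $s$ and $a$.*

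*(i) The mask improves (1):*
$$R(\hat m)<\frac{\|a\|_1^2}{s}\qquad\text{and}\qquad R(\hat m)\le\Big(\frac{\|a\|_1}{\sqrt{s+\pi n/2}}+\|a\|\Big)^2.$$

*(ii) It satisfies $R(\hat m)\le2\Psi$ and*
$$R(\hat m)\le\Big(1+N^{-1/2}+2\min\big\{(D/N)^{1/2},(N/D)^{1/4}\big\}\Big)\Psi.$$

*(iii) Every pruning rule, data-free or not, satisfies*
$$R(m)\ge\max\Big\{\frac12-\sqrt{\frac{\log d}{n}},\ \ 1-40\Big(\frac{\log^3(nd)}{n}\Big)^{1/12}\Big\}\,\Psi.$$

In particular, $\Psi/4\le R^*\le2\Psi$ as soon as $n\ge16\log d$. For large $n$ the constants also match.

**Corollary 4.7.** *Let $X$ be Gaussian and $a=c|w^0|$. Along any sequence with $n\to\infty$ and $\log d=o(n^{1/3})$, we have $R(\hat m)\le(2+o(1))R^*$. Moreover:*

*(a) If $D/n\to0$ or $D/n\to\infty$, then both $R^*$ and $R(\hat m)$ equal $(1+o(1))\Psi$.*

*(b) If $s+n=o(\|w^0\|_1^2/\|w^0\|^2)$, then both equal*
$$(1+o(1))\,\frac{c^2\|w^0\|_1^2}{s+\pi n/2}.$$

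For independent centered Gaussian or uniform initial weights, $\|w^0\|_1^2/\|w^0\|^2$ is asymptotic to $2d/\pi$ or $3d/4$, respectively. The condition in (b) then reads $s+n=o(d)$. In both cases (a) and (b), access to the data improves the best achievable risk only by a factor $1+o(1)$.

## 5 Comparison With Existing Pruning Methods

We now compare (2) with the two usual kinds of masks. For Gaussian data, $\mathbb Er^2\ge1-2\sqrt{\log d/n}$ by (13) in the appendix. Hence the factor $\mathbb Er^2$ below is $1-o(1)$ in the setting of Corollary 4.7.

### 5.1 Unbiased Sketches

The sketch of [1] and the schemes of [7]–[10] are unbiased. A standard averaging argument, as in [9], limits all such rules.

**Lemma 5.1.** *If $\mathbb E[m\mid X]=\mathbf 1$, then $R(m)\ge\mathbb E[r^2]\,\big(\|a\|_1^2/s-\|a\|^2\big)$.*

In the regime of Corollary 4.7(b), every unbiased rule is therefore worse than Algorithm 1 by a factor of at least $(1-o(1))(1+N/s)$.

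### 5.2 SynFlow and Hard Thresholding

Magnitude pruning and SynFlow threshold a score, so their masks are deterministic functions of $X$ and $w^0$.

**Lemma 5.2.** *If $m$ is a deterministic function of $X$, then $R(m)\ge\mathbb E[r^2]\,\|\bar a\|_1^2/N$.*

In the same regime, every deterministic rule loses a factor of at least $(1-o(1))(1+s/N)$. When $s\sim N$, Algorithm 1 asymptotically has at most half the risk of any rule in either class.

The benefit of randomization comes from the dependence of the trained weights on the data. Without that dependence, an elementary argument shows that thresholding the scores $|w_i^0|\|X_{(i)}\|$ of [1] is exactly optimal.

**Lemma 5.3.** *Let $X$ be Gaussian, and let $J$ index the $s$ largest values of $a_i\|X_{(i)}\|$. Among all rules, $m=\mathbf 1_J$ minimizes*
$$\max_{|w_i|\le a_i}\mathbb E_{X,m}\|X^Tw-X^T(w\odot m)\|^2.$$
*The minimum equals $\mathbb E\sum_{i\notin J}a_i^2\|X_{(i)}\|^2$, and is at most $\|\bar a\|^2\le\|a\|_1^2/(4s)$.*

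We note that [1, Lemma 4.2] states the bound $\|w^0\|^2/s$ for the sketch when $w^\star=w^0$. The norm there should be the $\ell_1$ norm: averaging [1, Lemma 4.1] gives the exact value $(\mathbb E\|X_{(1)}\|)^2(\|w^0\|_1^2-\|w^0\|^2)/s$. This does not affect (1).

## 6 Pruning With Non-Gaussian Data

Up to constants, the same mask works under a second-moment condition.

**Theorem 6.1.** *Suppose that the rows of $X$ are independent, and that $\mathbb E\langle X_{(i)},\theta\rangle^2\le1/n$ for all $i$ and all unit vectors $\theta$. Then*
$$\tfrac12\mathbb E[r^2]\,\Psi\le R^*\le R(\hat m)\le18\,\Psi.$$

The hypothesis holds for independent centered entries of variance $1/n$. For uniform entries in $\{\pm n^{-1/2}\}$ we have $r=1$, so $\Psi$ is the order of the optimal risk for all $n$, $d$, $s$ and $a$.

## 7 Conclusion and Future Work

We identified the optimal error of pruning a linear model at initialization under the hypothesis of [1]. A data-free mask with two thresholds attains it up to a constant, and asymptotically attains it exactly outside one range of $n$.

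**Limitation.** When $n$ is of the same order as $D$, our bounds may differ by a factor of two, and we do not determine the constant there. The error term in Theorem 4.6(iii) decays slowly. As in [1], the masks are weighted, and the trained weights may not depend on the realized mask. Our conclusion about data concerns the constraint $|w_i^\star|\le a_i$. If $w^\star$ is known to be close to $w^0$, data may help, since for $s>n$ one can preserve $X^Tw^0$ exactly [10]. We report no experiments, and deep models remain open.

## References

[1] N. Bar and R. Giryes, "Pruning at initialization – a sketching perspective," arXiv:2305.17559.

[2] J. Frankle and M. Carbin, "The lottery ticket hypothesis: Finding sparse, trainable neural networks," *ICLR*, 2019.

[3] N. Lee, T. Ajanthan and P. Torr, "SNIP: Single-shot network pruning based on connection sensitivity," *ICLR*, 2019.

[4] H. Tanaka, D. Kunin, D. Yamins and S. Ganguli, "Pruning neural networks without any data by iteratively conserving synaptic flow," *NeurIPS*, 2020.

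[5] J. Su et al., "Sanity-checking pruning methods: Random tickets can win the jackpot," *NeurIPS*, 2020.

[6] P. Drineas, R. Kannan and M. Mahoney, "Fast Monte Carlo algorithms for matrices I," *SIAM J. Comput.*, vol. 36, 2006.

[7] J. Wangni, J. Wang, J. Liu and T. Zhang, "Gradient sparsification for communication-efficient distributed optimization," *NeurIPS*, 2018.

[8] L. Barnes et al., "Efficient unbiased sparsification," arXiv:2402.14925.

[9] P. M. Aronow and P. Lopatto, "Minimax unbiased estimation for finite populations with bounded outcomes," arXiv:2605.20572.

[10] Z. Wang and M. Li, "Protected unbiased sparsification: A sharp Loewner curve," arXiv:2611.15247.

[11] T. Kumar, K. Luo and M. Sellke, "No free prune: Information-theoretic barriers to pruning at initialization," arXiv:2402.01089.

[12] H. Pham, T.-A. Ta and L. Tran-Thanh, "Pruning at initialisation through the lens of graphon limit," arXiv:2602.06675.

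[13] J. L. Hodges and E. L. Lehmann, "Minimax estimation in simple random sampling," in *Statistics and Probability: Essays in Honor of C. R. Rao*, 1982.

[14] R. Benedetti, M. Bee and G. Espa, "A framework for cut-off sampling in business survey design," *J. Off. Stat.*, vol. 26, 2010.

[15] J.-C. Deville and Y. Tillé, "Unequal probability sampling without replacement through a splitting method," *Biometrika*, vol. 85, 1998.

[16] A. Srinivasan, "Distributions on level-sets with applications to approximation algorithms," *FOCS*, 2001.

[17] G. Chauvet and A. Ruiz-Gazen, "A comparison of pivotal sampling and unequal probability sampling with replacement," *Statist. Probab. Lett.*, vol. 121, 2017.

[18] Y. Gordon, "Some inequalities for Gaussian processes and applications," *Israel J. Math.*, vol. 50, 1985.

[19] R. Rietz, "A proof of the Grothendieck inequality," *Israel J. Math.*, vol. 19, 1974.

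[20] P.-L. Loh and M. Wainwright, "High-dimensional regression with noisy and missing data," *Ann. Statist.*, vol. 40, 2012.

[21] R. Vershynin, *High-Dimensional Probability*. Cambridge, 2018.

[22] S. Boucheron, G. Lugosi and P. Massart, *Concentration Inequalities*. Oxford, 2013.

[23] B. Laurent and P. Massart, "Adaptive estimation of a quadratic functional by model selection," *Ann. Statist.*, vol. 28, 2000.

[24] M. Ledoux and M. Talagrand, *Probability in Banach Spaces*. Springer, 1991.

[25] S. Foucart and H. Rauhut, *A Mathematical Introduction to Compressive Sensing*. Birkhäuser, 2013.

## Appendix: Auxiliary Results and Proofs

Write $v_i=X_{(i)}$. If $w=a\odot\epsilon$ and $u=a\odot(\mathbf 1-m)$, the error vector in (3) is $\sum_iu_i\epsilon_iv_i$. We use the following standard results.

- **(F1) Slepian's inequality** [21]. Let $Y$ and $Z$ be centered continuous Gaussian processes on a compact set. Suppose that they have equal variances and $\mathbb EY_tY_{t'}\ge\mathbb EZ_tZ_{t'}$ for all $t,t'$. Then $\mathbb P(\max Y>y)\le\mathbb P(\max Z>y)$ for all $y$.
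- **(F2) Concentration of averages** [22]. An average of $L$ independent uniform signs deviates from its mean by more than $\omega$ with probability at most $2e^{-L\omega^2/2}$. The same holds for absolute values of independent standard Gaussians.
- **(F3) Gaussian quadratic forms** [23, Lemma 1], [22, Example 2.12]. We have $\mathbb P(\chi_k^2<k-2\sqrt{kt})\le e^{-t}$. If $M$ is symmetric with zero diagonal and $g$ is standard Gaussian, then $\mathbb P(|g^TMg|>2\|M\|_F\sqrt t+2\|M\|_{\rm op}t)\le2e^{-t}$.
- **(F4) Nets** [21]. The unit sphere of $\mathbb R^k$ contains a set $\mathcal N$ of at most $9^k$ points such that $\|M\|_{\rm op}\le2\max_{z\in\mathcal N}|z^TMz|$ for all symmetric $M$.
- **(F5) Symmetrization and contraction** [24, Lemma 6.3, Theorem 4.12]. For independent square-integrable vectors $y_i\in\mathbb R^n$ and independent uniform signs $\epsilon_i$,
$$\mathbb E\max_{\|\theta\|=1}\Big|\sum_i\big(|\langle y_i,\theta\rangle|-\mathbb E|\langle y_i,\theta\rangle|\big)\Big|^2\le16\,\mathbb E\Big\|\sum_i\epsilon_iy_i\Big\|^2.$$

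### A.1 Proof of Lemma 3.1

As $t$ grows, $b(t)$ fills the coordinates $d,d-1,\dots,s+1$ in turn, and $\|b(t)\|_1=t$. The function $\tau(t)$ is continuous and decreasing, with $\tau(0)>a_s$ and $\tau(\|\bar a\|_1)=a_s$.

The set of $t$ allowed in step 2 is closed. It contains all small $t$, because $\tau(0)>a_d$. Hence $B$ exists and is positive. By its definition, $b_i>0$ implies $a_i\le\lambda$. In particular, $0<a_d\le\lambda<\tau$.

Next we show that $b_i<a_i$ implies $a_i\ge\lambda$. Let $j$ be the largest index with $b_j<a_j$; it suffices to treat $i=j$. If $B=\|\bar a\|_1$, then $j=s$ and $a_s=\tau>\lambda$. Otherwise, for $t$ slightly above $B$, the support of $b(t)$ is $\{j,\dots,d\}$. Maximality of $B$ gives $a_j>\tau(t)-t/N$, and letting $t\downarrow B$ gives $a_j\ge\lambda$.

Finally, $y=a-b$ is nonincreasing, so
$$\tau\sum_iq_i=\sum_i\min\{\tau,y_i\}=\min_{0\le k\le d}\Big(k\tau+\sum_{i>k}y_i\Big).$$
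The minimum over $k<s$ equals $s\tau$ by the definition of $\tau$. The terms with $k\ge s$ are at least $s\tau$. Thus $\sum_iq_i=s$. ∎

Checking the cases $a_i\ge\tau$ and $a_i<\tau$ separately, we also obtain
$$a\odot(\mathbf 1-\hat m)=b-\tau(\xi-q). \tag{8}$$

### A.2 Proof of Lemma 4.1

Let $u$ be the random vector (8). Then $\sum_iu_i=B$ and $\Psi=\mathbb E\|u\|^2+B^2/N$. If $S$ is the support of $\xi$, the Cauchy–Schwarz inequality gives
$$\|\bar a\|_1^2\le\Big(\sum_{i\notin S}a_i\Big)^2=\Big(B-\sum_{i\in S}u_i\Big)^2\le(N+s)\Big(\frac{B^2}N+\sum_{i\in S}u_i^2\Big).$$
Also $\sum_{i\notin S}u_i^2\ge\|\bar a\|^2$. Together these prove the lower bound.

For the upper bound, $a\ge\tau q+b$ and $B=N\beta$ give
$$\|a\|_1\ge s\tau+N\beta\ge(s+N)\beta. \tag{9}$$
We use the identity
$$s\tau^2+N\beta^2=\frac{(s\tau+N\beta)^2}{s+N}+\frac{sN}{s+N}\lambda^2.$$
Lemma 3.1 gives $s\lambda^2\le\sum_{i\le s}a_i^2$ and $\|b\|\le\|\bar a\|$. Therefore
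$$s\tau^2+\|b\|^2+\frac{B^2}N\le\frac{\|a\|_1^2}{s+N}+\|a\|^2. \tag{10}$$
Since $V\le s\tau^2$, the claim follows. ∎

### A.3 Proof of Lemma 4.2

Let $G=\sqrt nX$ and $T=\max_\epsilon\|G^T(b\odot\epsilon)\|$. By convexity, we may restrict to $\epsilon\in\{\pm1\}^d$. For $z=b\odot\epsilon$ and a unit vector $\theta$, define
$$Y_{z,\theta}=z^TG\theta+\|b\|g_0,\qquad Z_{z,\theta}=\langle z,g\rangle+\|b\|\langle\theta,g'\rangle,$$
where $g_0,g,g'$ are standard Gaussians independent of each other and of $G$. Both processes have variance $2\|b\|^2$. The covariance of $Y$ minus that of $Z$ is
$$\big(\|b\|^2-\langle z,z'\rangle\big)\big(1-\langle\theta,\theta'\rangle\big)\ge0.$$
By (F1) and $\mathbb E\|g'\|\le\sqrt n$,
$$\begin{aligned}\mathbb E(T+\|b\|g_0)_+^2&\le\mathbb E\Big(\sum_ib_i|g_i|+\|b\|\|g'\|\Big)^2\\&\le\Big(\sqrt{2/\pi}\,\|b\|_1+\sqrt n\,\|b\|\Big)^2+\Big(1-\frac2\pi\Big)\|b\|^2.\end{aligned}$$
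Since $T\ge0$, the negative part of $T+\|b\|g_0$ has second moment at most $\|b\|^2/2$. The left side is therefore at least $\mathbb ET^2+\|b\|^2/2$. Use $1-2/\pi<1/2$ and divide by $n$. ∎

### A.4 Proof of Lemma 4.3

If $m_i=0$, then $u_i=a_i$. In all cases, $u_i^2+2h_iu_i\ge-h_i^2$. Hence
$$u_i^2+2h_iu_i+\tau^2\mathbf 1\{m_i\ne0\}\ge\phi_i:=\min\{a_i^2+2h_ia_i,\ \tau^2-h_i^2\}.$$
We claim that
$$\phi_i=\tau^2q_i(1-q_i)+b_i^2+2\beta b_i+\tau^2q_i.$$
There are three cases.

- If $a_i\ge\tau$, then $h_i=b_i=0$ and $q_i=1$. Both sides equal $\tau^2$.
- If $\lambda\le a_i<\tau$, then $h_i=\tau-a_i$ and $\phi_i=2\tau a_i-a_i^2$. Substituting $\tau q_i=a_i-b_i$ turns the right side into $2\tau a_i-a_i^2+2b_i(a_i-\lambda)$. The last term vanishes by Lemma 3.1.
- If $a_i<\lambda$, then $h_i=\beta$, $b_i=a_i$ and $q_i=0$. Since $a_i+\beta<\tau$, both sides equal $a_i^2+2\beta a_i$.

Summing over $i$ and using $\|m\|_0\le s=\sum_iq_i$ gives
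$$\|u\|^2+2\langle h,u\rangle\ge V+\|b\|^2+2\beta B=\Psi+N\beta^2,$$
which is (6).

For (7), note that $h_i\le\beta$ and $h_i\le\tau(1-q_i)$. Also $a_i=\tau q_i+b_i$ whenever $h_i>0$. Thus $\langle h,a\rangle\le V+\beta B\le\Psi$.

Let $S$ be the support of $m$, and put
$$P=\sum_{i\notin S}h_ia_i\le\Psi,\qquad P'=\sum_{i\in S}h_i|u_i|.$$
The vector equal to $-|u_i|$ on $S$ and to $a_i$ elsewhere also arises from a mask supported in $S$. Applying (6) to it gives $\Psi\le\|u\|^2+2P-2P'$. Therefore
$$\|h\odot u\|_1=P+P'\le2P+\tfrac12(\|u\|^2-\Psi)\le\tfrac12(3\Psi+\|u\|^2).\qquad∎$$

### A.5 Proof of Lemma 4.4

Assume $r>0$. Put $e_i=v_i/\|v_i\|$ and $\eta_i=h_i/(\sqrt2\beta)$, so that $\eta_i^2\le1/2$. Draw $\theta$ uniformly from the unit sphere of $\mathbb R^n$. Given $\theta$, draw independent signs $\epsilon_i$ with means $\eta_i\operatorname{sign}\langle e_i,\theta\rangle$. Set $w_i=a_i\epsilon_ir/\|v_i\|$, which satisfies $|w_i|\le a_i$.

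For a fixed mask, the mean squared error divided by $r^2$ equals
$$\sum_i(1-\eta_i^2)u_i^2+\mathbb E_\theta\Big\|\sum_i\eta_iu_i\operatorname{sign}\langle e_i,\theta\rangle\,e_i\Big\|^2.$$
Projecting on $\theta$ and applying Jensen's inequality bounds the second term below by $(\mathbb E|\theta_1|)^2\langle\eta,u\rangle^2$. For a standard Gaussian $g\in\mathbb R^n$, we have $\mathbb E|\theta_1|=\mathbb E|g_1|/\mathbb E\|g\|\ge N^{-1/2}$. So the display is at least
$$\frac12\Big(\|u\|^2+\frac{\langle h,u\rangle^2}{N\beta^2}\Big)\ge\frac12\big(\|u\|^2+2\langle h,u\rangle-N\beta^2\big)\ge\frac\Psi2,$$
by (6). The distribution of $w$ does not depend on the mask. Averaging over masks, and bounding the mean over $w$ by the maximum, completes the proof. ∎

### A.6 Proof of Lemma 4.5

Put $\Lambda=\log(nd)$, $\rho=\Lambda n^{-1/3}=\delta/200$ and $\omega=2n^{-1/3}$. The assumption $\delta\le1$ implies
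$$n\ge9,\qquad1\le\Lambda\le n,\qquad L\le2\rho n<n,\qquad\omega\le\omega\Lambda=2\rho.$$
Let $g_l=\sqrt nX^{(l)}$. With absolute values taken entrywise, define
$$\mu=\frac1L\sum_{l\le L}|g_l|,\qquad\Sigma=\frac1L\sum_{l\le L}\sigma^l(\sigma^l)^T,\qquad W=\frac1n\sum_{j>L}g_jg_j^T.$$
Let $H=(\Sigma-I)\odot W$, which has zero diagonal.

In $\|X^T(z\odot\sigma^l)\|^2$, retain only coordinate $l$ and the coordinates $j>L$. Averaging over $l$ and applying Jensen's inequality gives
$$Q(z)\ge\frac1n\langle\mu,z\rangle^2+\sum_iW_{ii}z_i^2+z^THz. \tag{11}$$

*The first term.* By (F2) and a union bound over at most $d^2$ events, with probability at least $1-2/n^2$,
$$|\mu_i-\sqrt{2/\pi}|\le\omega\ \text{ for all }i,\qquad|\Sigma_{ij}|\le\omega\ \text{ for all }i\ne j.$$
On this event,
$$\frac1n\langle\mu,z\rangle^2\ge\frac1N\Big(\sum_iz_i\Big)^2-\frac{4\rho}{n}\|z\|_1^2.$$
From now on, condition on values of $g_1,\dots,g_L$ in this event. The matrix $W$ is independent of them.

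*The second term.* Apply (F3) with $t=\Lambda$. With probability at least $1-1/n$, all $i$ satisfy
$$\|v_i\|^2\ge W_{ii}\ge1-\frac Ln-2\sqrt{\frac\Lambda n}\ge1-4\rho.$$
In particular, $r^2\ge1-\delta$.

*The third term.* For a fixed unit vector $z$,
$$z^THz=\frac1n\sum_{j>L}g_j^TAg_j,\qquad A=\operatorname{diag}(z)(\Sigma-I)\operatorname{diag}(z).$$
The matrix $A$ has zero diagonal, and $\|A\|_{\rm op}\le\|A\|_F\le\omega$. Apply (F3) to $M=n^{-1}I_{n-L}\otimes A$ with $t=5n$. Since $2\sqrt5+10<15$,
$$\mathbb P(|z^THz|>15\omega)\le2e^{-5n}.$$

Let $k=\lceil n/\Lambda\rceil$. Take the net of (F4) on each set of $\min\{2k,d\}$ coordinates. These nets contain at most $(9d)^{2k}\le e^{2k\Lambda}\le e^{4n}$ points in total. Hence, with probability at least $1-2e^{-n}$,
$$|y^THy'|\le30\omega\|y\|\|y'\|\qquad\text{for all $k$-sparse }y,y'.$$

Split an arbitrary $z$ into blocks $z^1,z^2,\dots$ of $k$ coordinates, in decreasing order of magnitude; the last block may be shorter. Then $\|z^{j+1}\|\le\|z^j\|_1/\sqrt k$, so $\sum_j\|z^j\|\le\|z\|+\|z\|_1/\sqrt k$. It follows that
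$$|z^THz|\le60\omega\Big(\|z\|^2+\frac\Lambda n\|z\|_1^2\Big)\le120\rho\Big(\|z\|^2+\frac{\|z\|_1^2}{n}\Big).$$

Inserting the three estimates in (11) gives
$$Q(z)\ge(1-124\rho)\|z\|^2+\frac1N\Big(\sum_iz_i\Big)^2-\frac{124\rho}{n}\|z\|_1^2.$$
Finally, $124\rho/n=62\pi\rho/N\le\delta/N$. The total failure probability is at most $2/n^2+1/n+2e^{-n}\le2/n$. ∎

### A.7 Proof of Theorem 4.6

By (8), the mean squared error of $\hat m$ at $w=a\odot\epsilon$, given $X$, is
$$\|X^T(b\odot\epsilon)\|^2+\tau^2\sum_{i,j}C_{ij}\epsilon_i\epsilon_j\langle v_i,v_j\rangle.$$
We bound the second term in two ways, uniformly over $\epsilon\in[-1,1]^d$.

By (4), it is at most $\tau^2\sum_iq_i\|v_i\|^2$, whose expectation is $s\tau^2$.

It is also at most $\tau^2\sum_{i,j}|C_{ij}||\langle v_i,v_j\rangle|$. The rows of $C$ sum to zero because $\sum_i\xi_i$ is constant. So (4) gives $\sum_{j\ne i}|C_{ij}|=C_{ii}=q_i(1-q_i)$. Since $\mathbb E|\langle v_i,v_j\rangle|\le N^{-1/2}$ for $i\ne j$, the expectation of this bound is at most $(1+N^{-1/2})V$.

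Together with Lemma 4.2, these estimates give
$$R(\hat m)\le\min\{s\tau^2,(1+N^{-1/2})V\}+\Big(\frac B{\sqrt N}+\|b\|\Big)^2. \tag{12}$$

**Part (i).** Lemma 3.1 gives $\|b\|^2\le\lambda B$. The last term of (12) is thus at most $B(\sqrt\beta+\sqrt\lambda)^2\le2\tau B$. By $B>0$ and (9),
$$R(\hat m)\le s\tau^2+2\tau B<\frac{(s\tau+B)^2}{s}\le\frac{\|a\|_1^2}s.$$
For the second bound, expand the square in (12) and apply (10). The remaining cross term is $2\sqrt N\beta\|b\|$, which by (9) is at most $2\|a\|_1\|a\|/\sqrt{s+N}$.

**Part (ii).** Since $N>1$, inequality (12) gives $R(\hat m)\le2\Psi$. It also gives
$$R(\hat m)\le(1+N^{-1/2})\Psi+\frac{2B\|b\|}{\sqrt N}.$$
We bound the last term in two ways, using $\|\bar a\|^2\le\Psi$ from Lemma 4.1 and $B^2/N\le\Psi$. First,
$$\frac{B\|b\|}{\sqrt N}\le\frac{\|\bar a\|_1\|\bar a\|}{\sqrt N}=\sqrt{\frac DN}\,\|\bar a\|^2\le\sqrt{\frac DN}\,\Psi.$$
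Second, $a_i$ is nonincreasing and $b_i/a_i$ is nondecreasing. Chebyshev's sum inequality on the indices $i>s$, with weights $a_i$, gives
$$\|b\|^2\le\sum_{i>s}a_ib_i\le\frac{B\|\bar a\|^2}{\|\bar a\|_1}=\frac B{\sqrt N}\,\|\bar a\|\sqrt{\frac ND}\le\Psi\sqrt{\frac ND}.$$
Hence $B\|b\|/\sqrt N\le(N/D)^{1/4}\Psi$.

**Part (iii), first bound.** For $t>0$,
$$\mathbb Ee^{t(1-\|v_i\|^2)}=e^t(1+2t/n)^{-n/2}\le e^{t^2/n}.$$
Therefore $\mathbb E(1-r^2)\le(\log d)/t+t/n$. Optimizing over $t$ gives
$$\mathbb Er^2\ge1-2\sqrt{\log d/n}. \tag{13}$$
Lemma 4.4 now gives the first bound.

**Part (iii), second bound.** We may assume that the claimed bound is positive. This implies $\delta\le1$ in Lemma 4.5. Fix $X$ in the event of that lemma, and put
$$\zeta=\delta^{1/4},\qquad\gamma=\sqrt{\beta^2+\zeta\Psi/N},\qquad\eta=h/\gamma.$$
Since $\Psi\ge N\beta^2$ and $h_i\le\beta$, we have $\eta_i^2\le1/(1+\zeta)$. Thus $1-\eta_i^2\ge\zeta/2$.

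Draw $l$ uniformly from $\{1,\dots,L\}$. Given $l$, draw independent signs $\epsilon_i$ with means $\eta_i\sigma_i^l$, and set $w=a\odot\epsilon$. For any mask with $\|m\|_0\le s$, the mean squared error under this distribution is
$$\mathcal E(u)=\sum_i(1-\eta_i^2)u_i^2\|v_i\|^2+Q(\eta\odot u).$$
We claim that $\mathcal E(u)\ge(1-10\zeta)\Psi$.

If $\|u\|^2>2\Psi/\zeta$, the first sum alone is at least $(1-\delta)\Psi$, and the claim holds.

Otherwise, (7) gives $\|h\odot u\|_1\le5\Psi/(2\zeta)$. By Lemma 4.5,
$$\mathcal E(u)\ge(1-\delta)\|u\|^2+\frac{\langle h,u\rangle^2}{N\gamma^2}-\frac{\delta\|h\odot u\|_1^2}{N\gamma^2}.$$
The middle term is at least
$$2\langle h,u\rangle-N\gamma^2=2\langle h,u\rangle-N\beta^2-\zeta\Psi.$$
Using (6) and $N\gamma^2\ge\zeta\Psi$, we obtain
$$\mathcal E(u)\ge\Big(1-\zeta-\frac{2\delta}\zeta-\frac{25\delta}{4\zeta^3}\Big)\Psi\ge(1-10\zeta)\Psi,$$
which proves the claim.

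The distribution of $w$ depends on $X$ but not on the mask. So, on the event of Lemma 4.5, the maximum in (3) is at least $(1-10\zeta)\Psi$ for every rule. Therefore
$$R(m)\ge(1-2/n)(1-10\zeta)\Psi.$$
Put $\alpha=(\log^3(nd)/n)^{1/12}$. Then $10\zeta=10\cdot200^{1/4}\alpha\le38\alpha$ and $2/n\le2\alpha$, so $R(m)\ge(1-40\alpha)\Psi$. ∎

### A.8 Proof of Corollary 4.7

Theorem 4.6(iii) gives $R^*\ge(1-o(1))\Psi$. Together with Theorem 4.6(ii), this proves the first assertion and (a).

In case (b), $\|a\|=o(\|a\|_1/\sqrt{s+N})$ and
$$\|\bar a\|_1\ge\|a\|_1-\sqrt s\,\|a\|=(1-o(1))\|a\|_1.$$
Lemma 4.1 then gives $\Psi=(1+o(1))\|a\|_1^2/(s+N)$. Theorem 4.6(i) supplies the matching upper bound on $R(\hat m)$. ∎

### A.9 Proofs of Lemmas 5.1–5.3

*Lemma 5.1.* Fix $X$, and let $p_i=\mathbb P(m_i\ne0\mid X)$, so that $\sum_ip_i\le s$. Unbiasedness and the Cauchy–Schwarz inequality give $\mathbb E[m_i^2\mid X]\ge1/p_i$. Averaging over $w=a\odot\epsilon$ with uniform signs, the maximum in (3) is at least
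$$r^2\sum_ia_i^2\Big(\frac1{p_i}-1\Big)\ge r^2\Big(\frac{\|a\|_1^2}s-\|a\|^2\Big).\qquad∎$$

*Lemma 5.2.* Fix $X$, and let $S$ be the support of $m$. For a unit vector $\theta$, take $w_i=a_i\operatorname{sign}\langle v_i,\theta\rangle$ outside $S$ and $w_i=0$ on $S$. The error vector has norm at least $\sum_{i\notin S}a_i|\langle v_i,\theta\rangle|$. As in A.5, the average of this sum over the sphere is at least $r\|\bar a\|_1/\sqrt N$. Square and take the expectation over $X$. ∎

*Lemma 5.3.* Averaging over $w=a\odot\epsilon$ with uniform signs bounds the objective of any rule below by
$$\mathbb E\sum_ia_i^2\|v_i\|^2(1-m_i)^2\ge\mathbb E\sum_{i\notin J}a_i^2\|v_i\|^2.$$
Given the row norms, the rows are independent and symmetric. Hence the error of $\mathbf 1_J$ at a fixed $w$ is $\mathbb E\sum_{i\notin J}w_i^2\|v_i\|^2$, which is at most this lower bound.

Replacing $J$ by $\{1,\dots,s\}$ shows that the minimum is at most $\|\bar a\|^2$. Finally, by the usual estimate for best $s$-term approximation [25],
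$$\|\bar a\|^2\le a_s\|\bar a\|_1\le\frac{(\|a\|_1-\|\bar a\|_1)\|\bar a\|_1}{s}\le\frac{\|a\|_1^2}{4s}.\qquad∎$$

### A.10 Proof of Theorem 6.1

The lower bound follows from Lemma 4.4.

For the upper bound, the hypothesis gives $\mathbb E\|v_i\|^2\le1$, and so $\mathbb E|\langle v_i,v_j\rangle|\le1$. As in A.7, the variance term contributes at most $2V$.

The bias term is $\mathbb ET^2$, where
$$T=\max_{\epsilon\in[-1,1]^d}\|X^T(b\odot\epsilon)\|=\max_{\|\theta\|=1}\sum_ib_i|\langle v_i,\theta\rangle|.$$
Since $\mathbb E|\langle v_i,\theta\rangle|\le n^{-1/2}$, applying (F5) with $y_i=b_iv_i$ gives $(\mathbb ET^2)^{1/2}\le B/\sqrt n+4\|b\|$. By the Cauchy–Schwarz inequality,
$$R(\hat m)\le2V+\Big(\frac\pi2+16\Big)\Big(\frac{B^2}N+\|b\|^2\Big)\le18\Psi.\qquad∎$$
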